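# Stable False Limits and the Worst-Case Accuracy of a Global Quasi-Newton Method for Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Arias, Martínez and Pérez globalize a quasi-Newton method for complementarity problems by means of an approximate gradient of the merit function, and state that all its accumulation points are stationary. We determine what this method, with the good Broyden update and exact arithmetic, guarantees on nearly affine problems. Suppose that the Jacobian is everywhere within $\varepsilon$ of $mI$, where $m>0$ is fixed and below a threshold depending only on the complementarity function. In every dimension $n\ge2$, the worst-case limit of the relative residual is $\exp(-\Theta(\varepsilon^{-2}))$ as $\varepsilon\to0$. The lower bound comes from smooth, strongly monotone problems on which the method accepts every unit step and converges to a nonstationary point. This behavior persists under small perturbations of the starting point and of the mapping. These runs start far from the solution and use only approximate gradient steps. An explicit planar example with P-matrix Jacobians shows the same failure at unit scale, after one Newton step.

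**Key words:** *nonlinear complementarity problems, Broyden update, merit function, global convergence, lower bounds*

**Mathematics Subject Classification:** *90C33, 90C53, 65K15*

## 1 Introduction

Given a $C^1$ mapping $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

For $\lambda\in(0,4)$, the function of Kanzow and Kleinmichel [8],

$$\varphi(a,b)=\sqrt{(a-b)^2+\lambda ab}-a-b,$$

vanishes exactly when $a\ge 0$, $b\ge0$ and $ab=0$. The solutions of (1.1) are therefore the zeros of

$$\Phi(x)=\big(\varphi(x_i,F_i(x))\big)_{i=1}^n,\qquad\text{or of}\qquad \Psi(x)=\tfrac12\|\Phi(x)\|^2 .$$

The semismooth Newton method of [8] falls back on $-\nabla\Psi$ when the Newton direction is unsatisfactory, and its accumulation points are stationary for $\Psi$. A local secant version was studied in [1]. Arias, Martínez and Pérez [2] globalize that version without evaluating $F'$ after the first iteration. If $B_k$ is the current approximation to a generalized Jacobian of $\Phi$, they use $B_k^T\Phi$ in place of $\nabla\Psi$, both in the fallback direction and in the Armijo test. According to [2, Theorem 3.4], accumulation points remain stationary.

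Other globalizations of Broyden's method [3] take further precautions. Powell's hybrid method [15] uses special steps to keep the directions linearly independent; see also [14]. Griewank [7] and Li and Fukushima [9, 10] use derivative-free line searches along quasi-Newton directions.

On the negative side, Newton's method with a line search can converge to a nonstationary point where the Jacobian is singular [5, 15], and BFGS can fail on nonconvex functions [6, 13]. The result closest in spirit to ours is that of Liu, Wang, Wen, Yuan and Zhang [12], who show that the DFP method can fail with a Hessian uniformly close to the identity. Their example is one specially constructed trajectory, and its Hessian is not Lipschitz continuous.

We ask how much of the global convergence statement in [2] survives on the most favorable problems, those with $\|F'(x)-mI\|\le\varepsilon$ everywhere. For the good Broyden update, any admissible parameters, any $n\ge2$, any sufficiently small fixed $m>0$, and small $\varepsilon$, we prove the following.

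- The method can converge to a nonstationary point, with $\|\Phi\|$ reduced only by a factor $\exp(-C\varepsilon^{-2})$. This happens for the gradient of a $C^\infty$ strongly convex function. The failure persists on an open set of starting points and of mappings (Theorem 3.6).
- The method always reduces $\|\Phi\|$ by a factor $\exp(-c\varepsilon^{-2})$ or better (Theorem 3.7 and Corollary 3.8).

Thus [2, Theorem 3.4] is false. It cannot be repaired by assuming more smoothness, strong monotonicity, a condition number close to one, a terminating line search, or generic data. We know of no earlier stable example, or matching pair of bounds, for a method of this type.

Section 2 collects properties of $\varphi$. Section 3 states the algorithm and proves both bounds. Section 4 gives a small example with the parameter values used in [2], and Section 5 discusses the scope of the results.

## 2 Preliminaries

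Norms are Euclidean or spectral, and $\kappa=2-\lambda/2\in(0,2)$. We put

$$h=\tfrac12\varphi^2,\qquad W(x,w)=\sum_{i=1}^n h(x_i,w_i),\qquad L(A)=\begin{pmatrix}I\\A\end{pmatrix},$$

so that $\Psi(x)=W(x,F(x))$. Subscripts $a,b$ on $\varphi$ and $h$ denote partial derivatives. The following elementary facts are largely contained in [8].

**Lemma 2.1.** *Let $G(a,b)=\sqrt{(a-b)^2+\lambda ab}$.*

*(a) The function $\varphi$ is convex. Away from the origin, $\varphi_a,\varphi_b\in[-2,0]$ and $\varphi_a+\varphi_b\le\sqrt\lambda-2$. Both derivatives are negative if $ab\neq0$. Moreover,*

$$\nabla\varphi(1,0)=(0,-\kappa),\qquad \nabla^2\varphi=\frac{\lambda(4-\lambda)}{4G^3}\begin{pmatrix}b^2&-ab\\-ab&a^2\end{pmatrix}. \tag{2.1}$$

*(b) The gradient $\nabla h$ is positively homogeneous of degree one, globally Lipschitz, and zero wherever $\varphi=0$.*

*(c) Locally uniformly in $a$, we have $h_a(a,b)\to\kappa^2a$ as $b\to+\infty$, and $h_a(a,b)\to-\infty$ as $b\to-\infty$.*

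*Proof.* The function $G$ is the norm of an inner product. Hence $|\nabla G(a,b)^Tz|\le G(z)$, with equality only for $z$ parallel to $(a,b)$. Taking $z=(1,0),(0,1),(1,1)$ gives the inequalities in (a), and differentiation gives (2.1). Part (b) holds because $h$ is smooth off the origin and positively homogeneous of degree two. Part (c) follows by homogeneity from $\varphi(0,1)=0$, $\varphi_a(0,1)=-\kappa$, $\varphi(0,-1)=2$ and $\varphi_a(0,-1)=-\lambda/2$. □

Given $x$, let $D_a,D_b$ be the diagonal matrices whose $i$th entries form the vector $\nabla\varphi(x_i,F_i(x))$. If $(x_i,F_i(x))=(0,0)$, the gradient at some nonzero point is used, as in [2]. That choice will not matter. For every matrix $A$,

$$(D_a+D_bA)^T\Phi(x)=L(A)^T\nabla W(x,F(x)). \tag{2.2}$$

For $A=F'(x)$, this vector is $\nabla\Psi(x)$.

Recall that $M$ is a P-matrix if every $z\ne0$ has an index with $z_i(Mz)_i>0$. Positive definite matrices are P-matrices.

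**Lemma 2.2** ([8]). *If $F'(x)$ is a P-matrix and $\Phi(x)\ne0$, then $\nabla\Psi(x)\neq0$.*

*Proof.* If $(D_a+D_bF'(x))z=0$, Lemma 2.1(a) gives $z_i(F'(x)z)_i\le0$ for all $i$, so $z=0$. Now apply (2.2). □

Finally, for $m>0$ and $\xi\ge0$, define

$$f(\xi)=-\varphi(1+\xi,m\xi),\qquad \Gamma=ff',\qquad \gamma=\kappa^2m^2 .$$

The function $f$ is concave, with $f(0)=0$, $f'(0)=\kappa m$ and asymptotic slope $-\varphi(1,m)>0$. Therefore

$$\varphi(1,m)^2\,\xi\le\Gamma(\xi)\le\gamma\xi,\qquad \Gamma'(\xi)\le\gamma . \tag{2.3}$$

In particular, $\Gamma(\xi)/(\gamma\xi)\to1$ as $m\to0$, uniformly in $\xi>0$.

## 3 Algorithm and Convergence

We study [2, Algorithm 3.1] with the good Broyden update, zero stopping tolerance and no limit on the number of iterations.

**Algorithm 3.1.** Fix $\lambda\in(0,4)$, $\rho>0$, $p>2$, $\mu\in(0,1)$ and $\sigma\in(0,\frac12)$. Given $x^0$, let $A_0=F'(x^0)$. For $k=0,1,\dots$:

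**P.1.** Form $B_k=D_a+D_bA_k$ at $x^k$, and $g_k=B_k^T\Phi(x^k)$. Stop if $g_k=0$.

**P.2.** Solve $B_kd_k=-\Phi(x^k)$. If there is no solution, or if $g_k^Td_k>-\rho\|d_k\|^p$, use the *fallback direction* $d_k=-g_k$.

**P.3.** Let $t_k$ be the largest $t\in\{1,\mu,\mu^2,\dots\}$ satisfying

$$\Psi(x^k+td_k)\le\Psi(x^k)+\sigma t\,g_k^Td_k. \tag{3.1}$$

**P.4.** With $s_k=t_kd_k$, set $x^{k+1}=x^k+s_k$ and

$$A_{k+1}=A_k+\frac{\big(F(x^{k+1})-F(x^k)-A_ks_k\big)s_k^T}{s_k^Ts_k}.$$

### 3.1 Hypotheses

For $0<\varepsilon<m$, let $\mathcal F_n(m,\varepsilon)$ be the class of $C^1$ mappings $F:\mathbb R^n\to\mathbb R^n$ such that

$$\|F'(x)-mI\|\le\varepsilon\qquad\text{for all }x.$$

These mappings are strongly monotone, so (1.1) has exactly one solution. By Lemma 2.2, it is the only stationary point of $\Psi$. The $C^2$ members of the class satisfy hypotheses A1–A3 of [2].

**Definition 3.2.** The run on $F$ from $x^0$ *converges stably* to $\bar x$ if every neighborhood $U$ of $\bar x$ admits an $\varepsilon'>0$ with the following property. Suppose that $\|\tilde x^0-x^0\|<\varepsilon'$, and that $\tilde F-F$ is a $C^2$ mapping bounded by $\varepsilon'$ together with its first two derivatives. Then the run on $\tilde F$ from $\tilde x^0$ is infinite, has $t_k=1$ for all $k$, and converges to a point of $U$.

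If $\nabla\Psi(\bar x)\ne0$, then by continuity all sufficiently close runs also have nonstationary limits.

We call iteration $k$ *strict* if $g_k\neq0$, if (3.1) holds strictly for $t=1$, and if one of the following holds:

- **(S1)** $\|g_k\|^p<\rho\|\Phi(x^k)\|^{2p-2}$.
- **(S2)** No pair $(x^k_i,F_i(x^k))$ is zero, and the system in P.2 has no solution.
- **(S3)** No such pair is zero, $B_k$ is nonsingular, and the solution of that system satisfies $g_k^Td_k<-\rho\|d_k\|^p$.

Any solution $d$ of the system has $g_k^Td=-\|\Phi(x^k)\|^2$, and hence $\|d\|\ge\|\Phi(x^k)\|^2/\|g_k\|$. So (S1) forces the fallback direction. Under (S2), the solutions of nearby systems, when they exist, tend to infinity as the perturbation tends to zero, and they too are rejected.

Consequently, the choice of direction and the unit step in a strict iteration survive small perturbations of $x^k$, $A_k$ and $F$. By (2.2), the pair $(x^{k+1},A_{k+1})$ depends continuously on these data.

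### 3.2 Convergence to a nonstationary point

Three lemmas prepare the lower bound. The first gives a condition under which a false limit attracts nearby runs. The other two show how small variations of $F$ can lead the algorithm to such a limit.

**Lemma 3.3.** *Let $F\in C^2$ coincide near $\bar x$ with $F^0(x)=\bar w+M(x-\bar x)$. Suppose that $\bar x_1>0=\bar w_1$, that no pair $(\bar x_i,\bar w_i)$ is zero, and that $\Phi(\bar x)\neq0$. Let $M=\operatorname{diag}(m,M')$ and $\bar A=\operatorname{diag}(m,A')$ be block diagonal, with $0<\gamma=\kappa^2m^2<1$. Write*

$$T=L(\bar A)^T\nabla^2W(\bar x,\bar w)L(M)=\operatorname{diag}(\gamma,T'),$$

*and assume that*

$$\|I-T'\|<(1-\gamma)^2. \tag{3.2}$$

*Consider a run on $F$ that has only strict iterations and converges to $\bar x$. Suppose that, for all large $k$, it has $A_k=\bar A$, it uses the fallback direction, and $g_k$ is a multiple of $e_1$. Then the run converges stably to $\bar x$.*

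*Proof.* The block form of $T$ follows from the separability of $W$ and from (2.1). Put $\theta=1-\gamma$, $r_k=\|g_k\|$, $v_k=g_k/r_k$, and

$$\bar{\mathcal G}(x)=L(\bar A)^T\nabla W(x,F^0(x)).$$

Then $\bar{\mathcal G}'(\bar x)=T$, and the last $n-1$ components of $\bar{\mathcal G}$ do not depend on $x_1$.

For large $k$, the given run has $x^k-\bar x\in\mathbb Re_1$ and $x^{k+1}=x^k-\bar{\mathcal G}(x^k)$. Hence $\bar{\mathcal G}(\bar x)=0$, $r_{k+1}/r_k\to\theta$, and $v_k$ is eventually a fixed vector $v=\pm e_1$.

Now consider a perturbed run. To simplify notation we again call its mapping $F$, and we assume $\|F-F^0\|_{C^2}\le\omega$ on a fixed small ball about $\bar x$. Suppose that iteration $k-1$ was a unit fallback step and that

$$\max\{\|x^k-\bar x\|,\ \|A_k-\bar A\|,\ \|v_k-v\|,\ r_k\}<\omega, \tag{3.3}$$

$$|r_k/r_{k-1}-\theta|<\omega^{1/3},\qquad \|v_k-v_{k-1}\|<\omega^{1/2}r_k. \tag{3.4}$$

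We show that, for small $\omega$, iteration $k$ is also a unit fallback step and (3.4) holds at $k+1$. All $O$ and $o$ terms refer to $\omega\to0$, uniformly in $k$ and in the perturbation.

*The unit step is accepted.* Condition (S1) holds because $r_k<\omega$ and $\|\Phi(x^k)\|$ is bounded away from zero. Let $x^+=x^k-g_k$, and let $A^+$ be the corresponding Broyden update. Let $J^+$ and $J^-$ be the averages of $F'$ over $[x^k,x^+]$ and $[x^{k-1},x^k]$. The secant equation gives $A_kv_{k-1}=J^-v_{k-1}$, so

$$\|A^+-A_k\|=\|(J^+-A_k)v_k\|\le\|J^+-A_k\|\,\|v_k-v_{k-1}\|+\|J^+-J^-\|=O(\omega^{1/2}r_k). \tag{3.5}$$

The increment of $(x,F(x))$ is $-L(A^+)g_k$. Expanding $W$ to second order, and using (2.2), (3.5) and $\bar Av=Mv$, we obtain

$$\Psi(x^+)-\Psi(x^k)=-\big(1-\gamma/2+o(1)\big)r_k^2<-\tfrac12r_k^2 .$$

Thus $t_k=1$.

*The step length contracts.* Freeze the matrix and define $\mathcal G(x)=L(A_k)^T\nabla W(x,F(x))$, so that $\mathcal G(x^k)=g_k$. On the two segments above,

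$$\mathcal G'=T+O(\omega),\qquad \mathcal G''=\bar{\mathcal G}''(\bar x)+O(\omega).$$

The range of $(A_{j+1}-A_j)^T$ lies in $\mathbb Rv_j$ for $j=k-1,k$. Hence there are scalars $c_\pm$ with

$$\mathcal G(x^{k-1})=c_-\,g_{k-1},\qquad g_{k+1}=\mathcal G(x^{k+1})+c_+\,g_k, \tag{3.6}$$

and $c_+=O(\omega^{1/2})$ by (3.5). First-order expansions at $x^k$ give

$$c_-=\theta+\gamma+o(1)=1+o(1),\qquad g_{k+1}=r_k\big(\theta v+O(\omega^{1/2})\big).$$

This proves the first inequality of (3.4) at $k+1$, and also that $v_{k+1}=v+o(1)$.

*The turning angle contracts.* Let $\Pi=I-v_kv_k^T$. Since $\bar{\mathcal G}''(\bar x)[v,v]$ is parallel to $v$, we have $\Pi\,\mathcal G''[v_j,v_j]=O(\omega)$ for $j=k-1,k$. Apply $\Pi$ to (3.6) and expand to second order at $x^k$:

$$c_-\Pi v_{k-1}=\Pi\,\mathcal G'(x^k)v_{k-1}+O(\omega r_k),\qquad \frac{r_{k+1}}{r_k}\,\Pi v_{k+1}=-\Pi\,\mathcal G'(x^k)v_k+O(\omega r_k).$$

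Adding these relations and using $\Pi v_k=0$ yields

$$\frac{r_{k+1}}{r_k}\,\Pi v_{k+1}=\Pi\big(c_-I-\mathcal G'(x^k)\big)(v_k-v_{k-1})+O(\omega r_k).$$

The matrix on the right has norm $\|I-T'\|+o(1)$. Also $\|v_{k+1}-v_k\|=(1+o(1))\|\Pi v_{k+1}\|$. Therefore, by (3.2),

$$\frac{\|v_{k+1}-v_k\|}{r_{k+1}}\le\Big(\frac{\|I-T'\|}{\theta^2}+o(1)\Big)\omega^{1/2}+O(\omega)<\omega^{1/2}.$$

This completes (3.4) at $k+1$.

*Induction.* Fix $\omega$ small enough for the above estimates. They also give $r_{k+1}\le(1-\gamma/2)r_k$, and show that each of $x^k$, $A_k$, $v_k$ changes by at most $r_k$ in iteration $k$.

For a large index $K$, the unperturbed run satisfies (3.4), has $r_K<\gamma\omega/4$, and has the first three quantities in (3.3) below $\omega/2$. Its first $K$ iterations are strict, so the same inequalities hold for all sufficiently close runs. For such a run, the total subsequent change in $x^k$, $A_k$ or $v_k$ is at most $2r_K/\gamma<\omega/2$. By induction, (3.3) and (3.4) hold for all $k\ge K$. The run therefore converges to a point within $\omega$ of $\bar x$. □

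The next lemma supplies a pattern of function values that will lower one entry of the Broyden matrix.

**Lemma 3.4.** *There are numbers $b^0_1,b^0_2,b^0_3$, depending only on $\lambda$, with the following property. Put $b^0_0=b^0_4=0$, $a^0_0=1$, and*

$$Q^0_j=h_a(a^0_j,b^0_j),\qquad a^0_{j+1}=a^0_j-Q^0_j .$$

*Then $0<a_4^0<1$ and*

$$\Delta:=\sum_{j=1}^3Q^0_j\,(b^0_{j-1}-2b^0_j+b^0_{j+1})>0 .$$

*Proof.* We omit the superscript. Note that $Q_0=0$ and $a_1=1$. Fix $b_1,b_3$ and let $b_2\to+\infty$. By Lemma 2.1(c), $Q_2\to\kappa^2a_2$, so $a_3$, $Q_3$ and $a_4$ also converge. Moreover,

$$\Delta=b_2(Q_1-2Q_2+Q_3)+O(1).$$

It suffices to choose $b_1,b_3$ so that the limiting values satisfy $0<a_4<1$ and $Q_1-2Q_2+Q_3>0$. We work with these limiting values from now on.

If $\kappa<1$, let $b_1=b_3\to+\infty$. Then $Q_j\to\kappa^2(1-\kappa^2)^{j-1}$ for $j=1,2,3$. Hence $a_4\to(1-\kappa^2)^3$ and $Q_1-2Q_2+Q_3\to\kappa^6$.

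If $\kappa\ge1$, fix $S$ with $h_a(1-\kappa^2,-S)<1-\kappa^2$. For $\tau\in(0,1)$, the intermediate value theorem gives $b_1>0$ with $Q_1=1-\tau$. Take $b_3=-\tau S$. Then

$$Q_2=\kappa^2\tau,\qquad Q_3=\tau h_a(1-\kappa^2,-S),\qquad a_4=\tau\big(1-\kappa^2-h_a(1-\kappa^2,-S)\big)>0 .$$

Both requirements hold for small $\tau$. □

We shall first choose the values $w^k$ that $F$ is to take at the iterates, and construct $F$ afterwards. Let $n\ge2$ and $u=(0,1,\dots,1)^T/\sqrt{n-1}$. A *state* $(\xi,a,b,\beta,\alpha)$, with $\xi>0$, stands for

$$x=(1+\xi)e_1+au,\qquad w=m\xi e_1+bu,\qquad A=mI+\beta ue_1^T+(\alpha-m)uu^T .$$

By homogeneity, $W(x,w)=\frac12f(\xi)^2+h(a,b)$. The vector $g=L(A)^T\nabla W(x,w)$ equals $Pe_1+Qu$, where

$$P=\Gamma(\xi)+\beta h_b(a,b),\qquad Q=h_a(a,b)+\alpha h_b(a,b).$$

A *formal step* moves $x$ to $x-g$, selects any new value $b^+$, and applies the Broyden update. The new state is given by

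$$\begin{gathered}\xi^+=\xi-P,\qquad a^+=a-Q,\qquad(\beta^+,\alpha^+)=(\beta,\alpha)-\frac{\zeta\,(P,Q)}{P^2+Q^2},\\ \zeta=b^+-b+\beta P+\alpha Q .\end{gathered} \tag{3.7}$$

A state is *at rest* if $a>0$ and $b=\beta=0$. Its *amplitude* is $\delta=a/(\gamma\xi)$.

**Lemma 3.5.** *There are $\tau_0\in(0,1]$ and $C_0$, depending only on $\lambda$, such that the following holds for every state at rest with $\max\{m,|\alpha|,\delta\}\le\tau_0$.*

*(a) (Waiting.) The step with $b^+=0$ leads to a state at rest with the same $a$ and $\alpha$. It multiplies $\delta$ by a factor between $(1-\gamma/2)^{-1}$ and $2$.*

*(b) (Cycle.) The five steps with new values $ab_1^0,ab_2^0,ab_3^0,0,0$ lead to a state at rest whose data satisfy*

$$a'\ge\tfrac12a_4^0\,a,\qquad \delta'<\delta,\qquad \tfrac12\Delta\delta^2\le\alpha-\alpha'\le2\Delta\delta^2 .$$

*Each state of the cycle satisfies $|a_j|+|b_j|\le C_0\delta\xi_j$.*

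*(c) (Exit.) Let $\eta\in(0,1]$ satisfy $\varphi_a(1,-\eta)+\alpha\varphi_b(1,-\eta)=0$, and take every later value equal to $-\eta a$. Then $Q=0$ in all steps, $a$ and $\alpha$ never change, and $\beta=0$ after the second step.*

*Every step in (a)–(c) satisfies*

$$0<\xi^+\le(1-\gamma/2)\xi,\qquad W(x^+,w^+)\le W(x,w)-\tfrac12\|g\|^2. \tag{3.8}$$

*Proof.* Take $\tau_0$ so small that $\gamma\le\frac12$ and $\Gamma(\xi)\ge\gamma\xi/2$. Call a step *plain* if $\beta=Q=0$ and $b^+=b$. A plain step changes only $\xi$, to $\xi-\Gamma(\xi)$, and it satisfies (3.8) by (2.3). Since $\nabla h(a,0)=0$ for $a>0$, this proves (a).

For (b), index the states by $j=0,\dots,5$ and put $\ell=\gamma\xi$. Define normalized variables by

$$(a_j,b_j,Q_j,\zeta_j)=a\,(\hat a_j,\hat b_j,\hat Q_j,\hat\zeta_j),\qquad \xi_j=\xi\hat\xi_j,\qquad P_j=\ell\hat P_j,\qquad \beta_j=\delta\hat\beta_j .$$

With $h_a,h_b$ evaluated at $(\hat a_j,\hat b_j)$, the recursion (3.7) becomes

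$$\begin{aligned}
\hat P_j&=\hat\xi_j\,\frac{\Gamma(\xi_j)}{\gamma\xi_j}+\delta^2\hat\beta_jh_b, &\hat Q_j&=h_a+\alpha_jh_b,\\
\hat\xi_{j+1}&=\hat\xi_j-\gamma\hat P_j, &\hat a_{j+1}&=\hat a_j-\hat Q_j,\\
\hat\beta_{j+1}&=\hat\beta_j-\frac{\hat\zeta_j\hat P_j}{\hat P_j^2+\delta^2\hat Q_j^2},\qquad &\alpha_{j+1}&=\alpha_j-\frac{\delta^2\hat\zeta_j\hat Q_j}{\hat P_j^2+\delta^2\hat Q_j^2},
\end{aligned}$$

where $\hat\zeta_j=\hat b_{j+1}-\hat b_j+\hat\beta_j\hat P_j+\alpha_j\hat Q_j$.

Let $(m,\alpha,\delta)\to0$, and put $b^0_{-1}=b^0_5=0$. Induction on $j$ gives, uniformly in $\xi$,

$$\hat\xi_j,\hat P_j\to1,\qquad \alpha_j\to0,\qquad \hat a_j\to a_j^0,\qquad \hat Q_j\to Q_j^0,$$

$$\hat\beta_j\to b^0_{j-1}-b^0_j,\qquad \hat\zeta_j\to b^0_{j-1}-2b^0_j+b^0_{j+1}.$$

Since $Q_0^0=Q_4^0=0$, it follows that $(\alpha-\alpha_5)/\delta^2\to\Delta$. Both $a_5/a$ and $a_5/(\gamma\xi_5\delta)$ tend to $a_4^0\in(0,1)$.

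For small $\tau_0$ we have $a_4>0=b_4$, so $Q_4=0$ exactly. Then $\zeta_4=\beta_4P_4$ and $\beta_5=0$, so the final state is at rest. The bound on $|a_j|+|b_j|$ follows from the limits above and $a=\gamma\delta\xi$.

In each step, $P_j/(\gamma\xi_j)\to1$ and $\|g_j\|^2=(1+o(1))\ell^2$. The decrease of $W$ is

$$\int_{\xi_{j+1}}^{\xi_j}\Gamma(t)\,dt+O(a^2)=(1+o(1))\ell^2 .$$

This proves (b), including (3.8).

In (c), $Q=0$ in the first step because the state is at rest, and in later steps by the choice of $\eta$. So $a$ and $\alpha$ remain fixed. The normalized recursion with $\hat b_1=\hat b_2=-\eta$ gives $\hat P_0,\hat P_1\to1$ uniformly in $\eta$, and (3.8) follows as before for these two steps. In the second step $\zeta=\beta P$, so $\beta^+=0$. All later steps are plain. □

**Theorem 3.6.** *For every $\lambda\in(0,4)$ there is $m_0>0$ such that each $m\in(0,m_0]$ admits a constant $C=C(\lambda,m)$ with the following property. For all admissible $\rho,p,\mu,\sigma$, all $n\ge2$ and all $\varepsilon\in(0,m)$, there exist $F\in\mathcal F_n(m,\varepsilon)$ and $x^0$ such that:*

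1. *$F$ is the gradient of a $C^\infty$ function and is affine outside a compact set;*
2. *Algorithm 3.1 takes a unit fallback step at every iteration and converges stably to a point $\bar x$ with $\nabla\Psi(\bar x)\ne0$;*
3. *$\|\Phi(x^k)\|\ge\|\Phi(\bar x)\|\ge\exp(-C\varepsilon^{-2})\,\|\Phi(x^0)\|$ for all $k$.*

*Proof.* *Step 1: the target.* For $\eta\ge0$, let

$$\alpha(\eta)=-\frac{\varphi_a(1,-\eta)}{\varphi_b(1,-\eta)} .$$

This function is continuous, vanishes at $0$, and is negative for $\eta>0$. Define

$$T_1=(1,\alpha(\eta))\,\nabla^2h(1,-\eta)\,(1,m)^T,\qquad T_2=(1,m)\,\nabla^2h(1,-\eta)\,(1,m)^T .$$

For $m=0$, formula (2.1) gives, at the point $(1,-\eta)$,

$$T_1=\varphi\,\frac{\lambda(4-\lambda)}{4G^3}\,\eta\,\big(\eta+\alpha(\eta)\big),\qquad T_2=\varphi_a^2+\varphi\,\varphi_{aa}.$$

For $\eta>0$ we have $\varphi(1,-\eta)>0$, and Euler's identity gives $\eta+\alpha(\eta)=-\varphi/\varphi_b>0$. So both numbers are positive, and both tend to zero with $\eta$.

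Choose $\eta_0\in(0,1]$ so that, on $(0,\eta_0]$, these two numbers lie in $(0,1)$ and $|\alpha(\eta)|\le\tau_0$. Put

$$\alpha_*=-\tfrac12\alpha(\eta_0),\qquad I_*=\{\eta\in[0,\eta_0]:\alpha(\eta)\le-\alpha_*\}.$$

The set $I_*$ is compact and does not contain $0$. Hence there is $m_0\in(0,\tau_0]$ such that

$$2\gamma<T_i<1\qquad(i=1,2,\quad \eta\in I_*,\quad 0<m\le m_0). \tag{3.9}$$

Fix such an $m$. From now on, constants depend only on $\lambda$ and $m$.

*Step 2: the formal run.* Let $\delta_0=c_1\varepsilon$, where the constant $c_1>0$ is small enough that $\delta_0\le\tau_0$ and $2\Delta\delta_0^2\le\alpha_*$ for all $\varepsilon<m$. Start at rest with $\xi=1$, $a=\gamma\delta_0$ and $\alpha=m$, so that $A_0=mI$.

Perform a cycle, and then wait until the amplitude is at least $\delta_0/2$. Repeat this as long as $\alpha>-\alpha_*$. By Lemma 3.5, each cycle starts with amplitude in $[\delta_0/2,\delta_0]$. It therefore lowers $\alpha$ by at least $\Delta\delta_0^2/8$ and at most $\alpha_*$. The process ends after

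$$N\le1+\frac{8(m+\alpha_*)}{\Delta\delta_0^2}$$

cycles, in a state at rest with $\alpha\in[-2\alpha_*,-\alpha_*]$. Let $K$ be the index of this state, and put $\bar a=a_K$. Then

$$\bar a\ge\gamma\delta_0\,(a_4^0/2)^N. \tag{3.10}$$

By continuity, $\alpha=\alpha(\eta)$ for some $\eta\in I_*$. Apply the exit with this $\eta$. We obtain an infinite sequence $(x^k,w^k,A_k)$ satisfying (3.8), with

$$x^k\to\bar x=e_1+\bar au,\qquad w^k\to\bar w=-\eta\bar au .$$

For $k\ge K+2$, the matrix $A_k$ equals $\bar A=mI+(\alpha-m)uu^T$, and $g_k$ is a multiple of $e_1$.

*Step 3: interpolation.* We use disjoint cutoff corrections, a standard device also used in [12]. Let $F^0(x)=\bar w+m(x-\bar x)$ and

$$z_k=w^k-F^0(x^k)=\big(b_k+\eta\bar a-m(a_k-\bar a)\big)u .$$

Then $z_k=0$ for $k>K$. For $k\le K$, Lemma 3.5 and $\bar a\le\delta_0\xi_K\le\delta_0\xi_k$ give $\|z_k\|\le C_1\delta_0\xi_k$.

By (3.8), the closed balls with centers $x^k$ and radii $R_k=\gamma\xi_k/8$ are pairwise disjoint, as one sees from their first coordinates. None contains $\bar x$. Fix a smooth function $\chi$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$, and set

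$$V(x)=\sum_{k=0}^K\chi\big(\|x-x^k\|^2/R_k^2\big)\,z_k^T(x-x^k),\qquad F=F^0+\nabla V .$$

Then $F(x^k)=w^k$ for all $k$, $F'(x^0)=mI$, and $F=F^0$ near $\bar x$. Moreover,

$$\|\nabla^2V\|\le C_2\max_k\|z_k\|/R_k\le C_3\delta_0,$$

with constants independent of $n$. Requiring also $c_1\le1/C_3$ gives $F\in\mathcal F_n(m,\varepsilon)$ and assertion 1.

The values $\|\Phi(x^k)\|$ decrease from $f(1)\le1$ to $\|\Phi(\bar x)\|=\bar a\,\varphi(1,-\eta)$. Since $\varphi(1,-\eta)$ has a positive minimum on $I_*$, assertion 3 follows from (3.10).

*Step 4: the formal run is a run of the algorithm.* Replace $F$ by $x\mapsto RF(x/R)$ and $x^k$ by $Rx^k$. This preserves the class $\mathcal F_n(m,\varepsilon)$, the matrices $A_k$, the descent inequality in (3.8), and assertions 1 and 3. It multiplies $g_k$ and $\Phi(x^k)$ by $R$.

Before scaling, the $g_k$ are bounded and $\|\Phi(x^k)\|\ge\|\Phi(\bar x)\|>0$. Since $2p-2>p$, a large $R$ makes (S1) hold for every $k$. By (3.8) and $\sigma<\frac12$, every iteration is then strict and takes the unit fallback step. So Algorithm 3.1 generates exactly this sequence.

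*Step 5: stability.* For $i\ge2$, the pair $(\bar x_i,\bar w_i)$ is a positive multiple of $(1,-\eta)$. With derivatives evaluated at that point, the block $T'$ of Lemma 3.3 is

$$T'=(h_{aa}+mh_{ab})I+(h_{ab}+mh_{bb})A' .$$

The matrix $A'$ is symmetric, with eigenvalues in $\{\alpha,m\}$. Hence $T'$ is symmetric, with eigenvalues in $\{T_1,T_2\}$. By (3.9),

$$\|I-T'\|<1-2\gamma<(1-\gamma)^2 .$$

Lemma 3.3 gives stable convergence, and Lemma 2.2 gives $\nabla\Psi(\bar x)\ne0$. □

### 3.3 The guaranteed accuracy

We now show that the exponent $\varepsilon^{-2}$ is optimal. The matrix estimate is a spectral-norm form of the bounded deterioration argument of [4].

**Theorem 3.7.** *Let $m>0$ and $\varsigma=\min\{1,m\}(2-\sqrt\lambda)$. There is $q=q(\lambda,m,\mu,\sigma)\in(0,1)$ with the following property. For every $n$, every $F\in\mathcal F_n(m,\varepsilon)$ and every $x^0$, the iterates of Algorithm 3.1 are well defined and satisfy*

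$$\|\Phi(x^k)\|\le q^k\|\Phi(x^0)\|\qquad\text{for }0\le k\le\Big(\frac{\varsigma}{32\,\varepsilon}\Big)^2,$$

*unless the algorithm stops earlier at the solution.*

*Proof.* Let $E_k=A_k-mI$. Let $J_k$ be the average of $F'$ along $s_k$, and let $\Pi_k$ be the orthogonal projector onto $\mathbb Rs_k$. Then $E_{k+1}=E_k(I-\Pi_k)+(J_k-mI)\Pi_k$, so

$$E_{k+1}E_{k+1}^T=E_k(I-\Pi_k)E_k^T+(J_k-mI)\Pi_k(J_k-mI)^T .$$

Hence $\|E_{k+1}\|^2\le\|E_k\|^2+\varepsilon^2$, and $\|E_k\|\le\varepsilon\sqrt{k+1}$.

Suppose that $\varepsilon\sqrt{k+1}\le\varsigma/32$, and write $\Phi=\Phi(x^k)$. By Lemma 2.1(a), the diagonal entries of $D_a+mD_b$ have modulus at least $\varsigma$, and $\|D_b\|\le2$. So $B_k=D_a+mD_b+D_bE_k$ has least singular value at least $\varsigma/2$. In particular, $g_k=0$ only at the solution.

For the quasi-Newton direction, $-g_k^Td_k=\|\Phi\|^2$ and $\|d_k\|\le2\|\Phi\|/\varsigma$. For the fallback direction, $-g_k^Td_k=\|d_k\|^2$ and $\|d_k\|\ge\varsigma\|\Phi\|/2$. Since $\varsigma<2$, in both cases

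$$-g_k^Td_k\ge\frac\varsigma2\|\Phi\|\,\|d_k\|,\qquad -g_k^Td_k\ge\frac{\varsigma^2}4\max\{\|\Phi\|^2,\|d_k\|^2\}. \tag{3.11}$$

Write $F(x^k+td_k)-F(x^k)=tJd_k$, where $J$ is an average of $F'$. Then $\|J-A_k\|\le\varsigma/16$. The gradient $\nabla W$ is Lipschitz with a constant depending only on $\lambda$, and $\|\nabla_wW\|\le2\|\Phi\|$ at $(x^k,F(x^k))$. Hence

$$\Psi(x^k+td_k)-\Psi(x^k)\le t\,g_k^Td_k+\frac{t\varsigma}8\|\Phi\|\,\|d_k\|+C't^2\|d_k\|^2,$$

with $C'=C'(\lambda,m)$. By (3.11), the right side is at most $\frac12t\,g_k^Td_k$ whenever $t\le\bar t:=\min\{1,\varsigma^2/(16C')\}$. Thus $t_k\ge\mu\bar t$, and

$$\Psi(x^{k+1})\le\big(1-\tfrac12\sigma\mu\bar t\varsigma^2\big)\Psi(x^k).$$

Take $q$ to be the square root of this factor. □

Define the worst-case attainable accuracy by

$$\mathcal R_n(m,\varepsilon)=\sup_{F,\,x^0}\ \inf_k\frac{\|\Phi(x^k)\|}{\|\Phi(x^0)\|}.$$

Here $F$ ranges over $\mathcal F_n(m,\varepsilon)$, the point $x^0$ is not the solution, and the infimum is over the iterates that the algorithm produces. Global convergence on the class would mean $\mathcal R_n=0$.

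**Corollary 3.8.** *Fix the parameters of Algorithm 3.1 and $m\in(0,m_0]$. There are $c,C,\varepsilon_0>0$, independent of $n$, such that for $0<\varepsilon\le\varepsilon_0$,*

$$e^{-C/\varepsilon^2}\le\mathcal R_n(m,\varepsilon)\le e^{-c/\varepsilon^2}\quad\text{for all }n\ge2,\qquad\text{whereas}\qquad \mathcal R_1(m,\varepsilon)=0 .$$

*Proof.* The bounds follow from Theorems 3.6 and 3.7. If $n=1$, then $\Pi_k=I$, so $\|E_k\|\le\varepsilon$ for all $k$. For $\varepsilon\le\varsigma/32$, the contraction in the last proof then holds at every iteration. □

## 4 A Numerical Example

The proof of Theorem 3.6 uses a large scale to make P.2 reject the quasi-Newton direction. Stable false limits also occur without this device. Take the values $\rho=10^{-8}$, $p=2.1$, $\sigma=10^{-4}$ and $\mu=\frac12$ used in [2], with $\lambda=2$. Let $S$ be a smooth function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put

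$$F(x)=\Big(\frac{x_1-9}4,\ \ \frac{7}{200}x_2-\frac{107}{50}-S(x_1)\Big),\qquad x^0=(0,0).$$

The Jacobian is triangular with positive diagonal, hence a P-matrix. The only solution, and the only stationary point of $\Psi$, is $(9,628/7)$.

*Iteration 0.* We have $\Phi(x^0)=(\frac92,\frac{107}{25})$ and $B_0=-\operatorname{diag}(\frac32,\frac{107}{100})$. The Newton direction $(3,4)$ satisfies (S3). The unit step lowers $\Psi$ from $19.28\ldots$ to $9.71\ldots$, so

$$x^1=(3,4),\qquad F(x^1)=(-\tfrac32,-3),\qquad A_1=\begin{pmatrix}1/4&0\\-3/25&-1/8\end{pmatrix}.$$

*Iteration 1.* Since $\nabla\varphi(4,-3)=(-\frac15,-\frac85)$, the second column of $B_1$ is zero. Its first column is $(-0.467\ldots,\,0.192)$, while $\Phi(x^1)=(1.854\ldots,\,4)$. So (S2) holds, and $g_1=(-0.0985\ldots,\,0)$. The unit step lowers $\Psi$ by more than $0.08$ and gives $A_2=\operatorname{diag}(\frac14,-\frac18)$.

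*Later iterations.* Suppose that $x^k=(t,4)$ with $3\le t<9$, and that $A_k=A_2$. The second row of $B_k$ is zero and $\Phi_2(x^k)=4$, so (S2) holds again.

The function $\phi(t)=\varphi(t,(t-9)/4)$ is convex, with $\phi(9)=0$ and $-\frac12\le\phi'\le-\frac14$ on $[3,9]$. The fallback direction is $-\phi\phi'e_1$, and its length lies between $(9-t)/16$ and $(9-t)/4$. By convexity, the unit step multiplies $\phi$ by at most $15/16$. It therefore lowers $\Psi$ by at least $\phi^2/32\ge\|g_k\|^2/8$. The step is accepted, and the matrix does not change.

Hence every iteration is strict, and

$$x^k\to(9,4),\qquad \Psi(x^k)\to8 .$$

In Lemma 3.3 we have $\gamma=1/16$ and, by (2.1),

$$T'=\frac4{125}\cdot\frac52\cdot\frac{157}{50}=\frac{157}{625}.$$

Since $468/625<(15/16)^2$, the convergence is stable.

The dynamic rule for $\lambda$ in [2, Section 4] returns $\lambda=2$ whenever the merit function for $\lambda=2$ is at least $1/5$. The example therefore applies to that implementation too.

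## 5 Final Remarks

The proof of [2, Theorem 3.4] treats the fallback direction as $-\nabla\Psi(x^k)$, although it is $-B_k^T\Phi(x^k)$. In the tail of the run constructed in Theorem 3.6, $A_ks_k=F'(x^k)s_k$ and $g_k^Td_k=\nabla\Psi(x^k)^Td_k$ hold exactly. The model is correct along every step it takes. Its error lies in a direction that it never explores, and there it cancels the true gradient.

For this reason, a more permissive line search does not help. Any rule that accepts the unit step when $\Psi$ falls by $\frac12\|g_k\|^2$, including a nonmonotone Armijo rule, produces the same run. A positive stopping tolerance does not help either: since $g_k\to0$, the method stops with $\|\Phi(x^k)\|\ge\|\Phi(\bar x)\|$.

Theorem 3.7 does give a repair on $\mathcal F_n(m,\varepsilon)$ when $\varepsilon\le\varsigma/32$. Resetting $A_k=F'(x^k)$ every $\lfloor(\varsigma/(32\varepsilon))^2\rfloor$ iterations yields global linear convergence.

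Our results concern exact arithmetic, and we have not estimated the size of the open sets on which the method fails. They include the Schubert update when no sparsity is imposed, since it then equals the good Broyden update. We leave open the bad Broyden update, and whether the lower bound of Corollary 3.8 holds for every $m>0$.
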